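# First-Failure Warning Reduces to Step-Level Classification When the Optimal Region Is Realizable

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for multi-step LLM generation should warn before the first failure while warning as rarely as possible. Thresholding a fitted hazard is convenient, but need not give the best monitor. Optimizing the trajectory-level objective is statistically efficient, but NP-hard even for lookup tables. Backward induction needs only step-level fits, but its guarantees degrade polynomially in the horizon $T$.

We remove this tradeoff when a class of VC dimension $d$ contains a warning region that is optimal from every starting step. Our algorithm uses $n$ independent, uninterrupted trajectories and polynomially many calls to an exact weighted classification oracle. Its cost is within $\widetilde O(\sqrt{d/n})$ of the best history-dependent monitor, where $T$ enters only through logarithms. This matches the one-step lower bound up to logarithms and requires no model of the hazard, the dynamics, or any value function. If the assumption holds at every warning price, the algorithm also approaches the oracle warning-burden frontier, with distribution-free control of missed warnings. The key is a credit-assignment inequality that passes each outcome to the steps whose score exceeds all later scores. Under the same assumption, it gives a one-pass algorithm for lookup tables with the exact minimax order and no dependence on $T$.

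## 1 Introduction

An early error in a conversation or reasoning chain can corrupt everything that follows. Anonymous (2027) therefore propose to monitor the *first* failure. They minimize the probability of issuing a warning, subject to a bound on the probability of an unwarned first failure. Their method fits a step-level hazard model and calibrates a threshold. Its oracle inequality contains a gap that more data cannot remove.

Such a gap can remain even when the hazard is known exactly. Suppose one kind of prompt takes a single step with hazard $1/4$, and another takes twenty steps with hazard $1/10$ each. The second kind fails with probability about $0.88$. Yet every hazard threshold that warns on it also warns on the first kind.

The difficulty is credit assignment. Whether a warning is needed now depends on the later opportunities to warn, so the data do not reveal the correct action at any step. One can bypass this issue by optimizing over whole trajectories, but that gives up the tractability of step-level fitting. This leads to our question.

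> *Research Question: If we can fit a classifier to individual steps, can we efficiently learn the optimal warning rule from about as many trajectories as a one-step problem would need?*

We show that we can, provided the classifier class contains a region that is optimal at every *landmark*, meaning from every step at which monitoring might start. This is the sequential form of assuming that a class contains the Bayes classifier.

The reduction rests on one formula. Given scores $p_1,\dots,p_Y$ along a trajectory, we assign its outcome to step $t$ with weight

$$\omega_t=\Big(1-\frac{\max_{s>t}p_s}{p_t}\Big)^+ .$$

A step receives credit only to the extent that no later step could replace it.

**Contributions.** **First**, we prove that the excess warning cost of a score is at most its weighted classification regret against a landmark-optimal region on which the score is bounded away from zero (Theorem 4.1). **Second**, for a finite class $\mathcal C$ containing such a region, one pass over the data gives expected excess cost at most $\sqrt{8\log|\mathcal C|/n}$ at any horizon (Theorem 4.2). **Third**, and mainly, for a VC class containing such a region, polynomially many calls to an exact classification oracle give excess cost $\widetilde O(\sqrt{d/n})$ (Theorem 4.3). **Fourth**, we transfer this result to the warning-burden frontier, assuming landmark optimality at every price, and to stopping problems with costs of bounded total variation (Corollaries 1 and 2). The three theorems also cover misspecified classes through an explicit approximation term.

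## 2 Related Works

Three lines of work bear on our question.

**Failure monitoring for LLMs.** We take the at-risk formulation and the burden objective from Anonymous (2027). Their bound concerns a parametric hazard fit and assumes margin and design conditions. Related formulations include early failure alerting (Baidya et al., 2026), abstention during reasoning (Davidov et al., 2026), and recall-controlled aborts (Ruan et al., 2026). Our concern is the data and computation needed to reach the optimal rule.

**Learning to stop.** The closest statistical result is due to Goel et al. (2017). They show that $O(d\log T/\epsilon^2)$ trajectories suffice for policy search, but leave the search over whole trajectories to a separate method. Sabato & Tishby (2012) prove a similar logarithmic bound for multiple-instance learning. Their efficient reduction to instance-level learning needs a sample polynomial in the bag size.

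Backward induction fits one classifier or regression per step (Bagnell et al., 2003; Tsitsiklis & Van Roy, 2001; Becker et al., 2019), and the standard analysis accumulates $T$ estimation errors. Goldberg & Chen (2018) assume a simulator that can restart from any history. Length-independent bounds for chain-of-thought learning (Hanneke et al., 2026; Altabaa et al., 2026) use the correct output at every step, which our learner never sees. To our knowledge, no earlier oracle-efficient method attains the one-step rate, up to logarithms, from realizability of the optimal region alone.

**Reductions and their tools.** Theorem 4.1 is related to the performance-difference argument of Kakade & Langford (2002) and the no-regret reduction of Ross & Bagnell (2014). Future running maxima also appear in the representation theorem of Bank & El Karoui (2004).

We borrow exponential weights from Freund & Schapire (1997), subsampled votes from Schapire et al. (1998), and geometric resampling from Neu & Bartók (2013). Our variance bonus follows the idea of the variance constraints of Agarwal et al. (2014). The optimizer is online gradient ascent (Zinkevich, 2003), with projections replaced by linear optimization in the spirit of Hazan & Kale (2012). The new ingredients are the weights $\omega_t$ and a multiscale version of them that remains valid when the sample is reused many times.

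## 3 Methodology

**Problem Formulation.** A trajectory is $(X_1,\dots,X_Y,\Delta)$, where $Y<\infty$ is the step of the first failure or of a failure-free ending, and $\Delta\in\{0,1\}$ indicates failure. The observation $X_t$ is available before the output of step $t$ is released. It lies in a countable set $\mathcal X$ and may contain uncertainty scores or the entire text so far. The law of the trajectory is arbitrary. The learner observes $n\ge2$ independent trajectories, none interrupted by a warning, and $\widehat{\mathbb E}$ denotes their average.

A *monitor* decides at step $t$ whether to warn, using $X_1,\dots,X_t$ and independent randomness. Let $\sigma$ be its first warning time, with $\sigma=\infty$ if it stays silent through step $Y$. Its warning burden, its missed-warning risk, and the oracle frontier are

$$W(\sigma)=\mathbb P(\sigma\le Y),\qquad R(\sigma)=\mathbb P(\Delta=1,\sigma=\infty),\qquad W^*(\alpha)=\inf_{R(\sigma)\le\alpha}W(\sigma).$$

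The infimum is over all monitors.

Fix a warning price $u\in(0,1)$, and put $y=\Delta-u$ and $\pi=\mathbb P(\Delta=1)$. The cost of a monitor is

$$J_u(\sigma)=uW(\sigma)+R(\sigma)=u+\mathbb E[y\mathbf 1\{\sigma=\infty\}]=\pi-\mathbb E[y\mathbf 1\{\sigma\le Y\}].\tag{1}$$

Let $J_u^*=\inf_\sigma J_u(\sigma)$ and $\operatorname{Reg}(\sigma)=J_u(\sigma)-J_u^*$.

A *region* is a subset of $\mathcal X$. We identify it with its indicator and with the monitor that warns at the first visit to it. A *score* $p:\mathcal X\to[0,1]$ defines the monitor that draws one uniform threshold $\xi\in(0,1)$ and uses the region $\{p\ge\xi\}$. We abbreviate $p_t=p(X_t)$ and $c_t=c(X_t)$.

**Landmark Optimality.** Write $\mathbb E_t$ for expectation given $Y\ge t$ and $X_1,\dots,X_t$. The hazard and the advantage of warning now are

$$\lambda_t=\mathbb E_t[\Delta\mathbf 1\{Y=t\}],\qquad A_t=\inf_{\sigma>t}\mathbb E_t[y\mathbf 1\{\sigma=\infty\}].\tag{2}$$

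Both are set to zero when $Y<t$. Write $A_t^\pm=\max(\pm A_t,0)$. For a class $\mathcal C$ of regions, define

$$b_u(c)=\mathbb E\sum_{t\le Y}\big[(1-c_t)A_t^++c_tA_t^-\big],\qquad b_u=\inf_{c\in\mathcal C}b_u(c).\tag{3}$$

Thus $b_u(c)$ charges $|A_t|$ whenever $c$ takes the wrong action.

We call $c$ *landmark optimal* if, for every $s$, warning at the first visit to $c$ from step $s$ onward minimizes $J_u$ among monitors that are silent before $s$. By Lemma 1, this holds exactly when $b_u(c)=0$. Our algorithms never estimate $\lambda_t$ or $A_t$.

**Record Weights.** For a score $p$, let $M_t=\max_{t\le s\le Y}p_s$ and $M_{Y+1}=0$. Define

$$\omega_t=\frac{M_t-M_{t+1}}{p_t},\qquad \Omega_p(c)=\sum_{t\le Y}\omega_tc_t,\tag{4}$$

with $\omega_t=0$ if $p_t=0$. These are the weights from the introduction. The gain $y\,\Omega_p(c)$ is linear in $c$, so it is an ordinary weighted classification objective.

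For finite $\mathcal C$, the *one-pass algorithm* starts from the uniform distribution $w_1$ on $\mathcal C$. On trajectory $i$ it uses the score $p^{(i)}=\sum_cw_i(c)\,c$ and then updates

$$w_{i+1}(c)\propto w_i(c)\exp\{\beta\,y\,\Omega_{p^{(i)}}(c)\},\qquad \beta=\sqrt{\log|\mathcal C|/(2n)}.\tag{5}$$

**Learning with a Classification Oracle.** Now suppose that $Y\le T$ and that $\mathcal C$ has VC dimension $d\ge1$. Given points $x_i$ and real weights $a_i$, a *classification oracle* returns a member of $\mathcal C$ maximizing $\sum_ia_ic(x_i)$.

The oracle does not implement (5). Gradient ascent can replace that update, but it takes a number of rounds polynomial in $T$ and must therefore reuse the sample. Small changes in $p$ can move the records in (4), which makes such reuse prone to overfitting. We instead work with logarithmically many coarse level sets of $p$. Set

$$\kappa=\lceil4\log(nT)\rceil,\qquad \eta=\sqrt{\frac{d\log(2nT+1)+\log(32n/\delta)}{n}},\qquad K_j=8\kappa\,2^j,$$

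where $\delta\in(0,1)$ is the allowed failure probability. If $\eta K_0>1$, return the monitor that always warns. Otherwise let $m$ be the largest integer with $\eta K_m\le1$.

Let $p$ be a finite mixture of members of $\mathcal C$. Draw $h_1,\dots,h_{K_m},h'_1,\dots,h'_{K_m}$ independently from its mixing distribution. For $0\le j\le m$, define

$$B_j=\Big\{x:\sum_{i=1}^{K_j}h_i(x)\ge\kappa\Big\},\qquad f_j(x)=\frac1{K_j}\sum_{i=0}^{K_j-1}\prod_{l=1}^{i}\big(1-h'_l(x)\big).\tag{6}$$

The region $B_j$ approximates a level set of $p$. On it, $f_j$ estimates $1/(K_jp)$.

For a region $B$, let $X_B$ be the observation at the *last* visit to $B$. Any function evaluated at $X_B$ is zero if $B$ is not visited. The *random test at $p$* is the linear functional

$$\Lambda(a)=\sum_{j=0}^m\widehat{\mathbb E}\big[(y+2\eta K_j)\,(f_ja)(X_{B_j})\big]+3\,\widehat{\mathbb E}\big[\Delta\,(f_ma)(X_Y)\big].\tag{7}$$

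The bonus $2\eta K_j$ pays for the complexity of $B_j$. The final term covers failure steps whose score lies below every level.

View functions as vectors on the $N\le nT$ distinct sampled observations, and identify $\Lambda$ with its coefficient vector. A *run* starts from any oracle output $p$ and repeats the following steps $Q=\lceil N/\eta^2\rceil$ times.

1. Draw the random test at $p$ and store its region $B_0$.
2. Set $z=p+\eta\Lambda/(3m+6)$.
3. Call the oracle to maximize $\langle z-p,c\rangle$. If $\langle z-p,c-p\rangle>\eta^2$, replace $p$ by $p+(\eta^2/N)(c-p)$ and repeat this step with the same $z$.

The *oracle algorithm* performs $\lceil\log_2(2n/\delta)\rceil$ independent runs on the same sample. It returns the stored region of least empirical cost.

**Calibration.** To control missed warnings, apply the oracle algorithm at each price $u\in\{1/n,\dots,(n-1)/n\}$. Pool all stored regions with $\varnothing$ and $\mathcal X$. Let $\widehat\sigma_\alpha$ be the random mixture of these regions that solves the linear program

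$$\min\widehat W\qquad\text{subject to}\qquad\widehat R\le\alpha-128\kappa\eta.\tag{8}$$

If the program is infeasible, or if $\eta K_0>1$, always warn.

## 4 Theoretical Results

We begin with the inequality behind both algorithms. All proofs are in the appendix.

**Theorem 4.1 (Regret transfer).** Let $p$ be a score, and let $c$ be a region on which $p$ is bounded away from zero. Then

$$\operatorname{Reg}(p)\le\mathbb E\Big[y\sum_{t\le Y}\omega_t(c_t-p_t)\Big]+b_u(c).$$

No factor of the horizon multiplies the classification regret. The weights are also well behaved: if $c$ is drawn from a distribution with mean $p$, then $\Omega_p(c)$ has second moment at most $2$ on every trajectory (Lemma 2).

**Theorem 4.2 (One pass, arbitrary horizon).** Suppose $2\le|\mathcal C|<\infty$ and $n\ge2\log|\mathcal C|$. The one-pass algorithm satisfies

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\operatorname{Reg}(p^{(i)})\Big]\le b_u+\sqrt{\frac{8\log|\mathcal C|}{n}}.$$

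The same bound therefore holds for a uniformly chosen iterate.

For example, partition $\mathcal X$ into $d$ cells and let $\mathcal C$ contain all unions of cells. Then (5) factorizes: each cell accumulates the credits $\beta y\omega_t$, and its score is the logistic function of that sum. The running time is linear in $d$ plus the number of observed steps. The expected regret is at most $b_u+2.4\sqrt{d/n}$, and the sequence of cells need not be Markov.

Our main result covers every VC class. Write

$$\varepsilon_n=\kappa\,\eta\log_2n=O\Big(\log^{5/2}(nT)\sqrt{\frac{d+\log(1/\delta)}{n}}\Big).$$

**Theorem 4.3 (Oracle-efficient warning).** Suppose $Y\le T$ and $\mathcal C$ has VC dimension $d$. With probability at least $1-\delta$, the oracle algorithm returns a region $\widehat B$ with

$$\operatorname{Reg}(\widehat B)\le96\,b_u+500\,\varepsilon_n.$$

In particular, the regret is at most $500\varepsilon_n$ if $\mathcal C$ contains a landmark-optimal region. The algorithm makes $O(n^4T^2\log(n/\delta))$ oracle calls and polynomially many other operations and classifier evaluations.

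Outside the trivial case $\eta K_0>1$, the output is a small vote. It warns once at least $\kappa$ of $8\kappa=O(\log(nT))$ classifiers fire at the same step.

The classical one-step lower bound shows that this rate is optimal up to logarithms, and that the rate for lookup tables is optimal up to a constant.

**Proposition 4.4 (One-step lower bound).** Let $u=1/2$. For every class of VC dimension $d$ and every learner, some law with $Y=1$ and $b_u=0$ forces expected regret at least $\frac1{32}\min\{1,\sqrt{d/n}\}$.

We now return to the constrained objective.

**Corollary 1 (Warning-burden frontier).** In the setting of Theorem 4.3, let $\bar b=\sup_{0<u<1}b_u$. With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$,

$$R(\widehat\sigma_\alpha)\le\alpha,\qquad W(\widehat\sigma_\alpha)\le W^*(\alpha)+\frac{96\,\bar b+900\,\varepsilon_n}{\alpha}.$$

The first inequality needs no assumption on how well $\mathcal C$ fits. When $\mathcal C$ contains a landmark-optimal region at every price, the second has no approximation gap.

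The reduction also accommodates graded failures and running costs, such as tokens spent.

**Corollary 2 (Costs of bounded variation).** Suppose that continuing at step $t$ incurs a signed cost $r_t$, recorded in the training data, with $\sum_{t\le Y}|r_t|\le1$. Let a monitor's cost be $\mathbb E\sum_{t\le Y,\,t<\sigma}r_t$. If $\mathcal C$ contains a region that is landmark optimal for this cost, then Theorems 4.2 and 4.3 hold under their remaining hypotheses, with no approximation term and with the error bounds doubled.

**Remark (Why an assumption is needed).** Encode a Boolean vector as the sequence of its true literals, with one cell per literal. Lookup-table monitors then compute disjunctions, and $J_{1/2}$ is an increasing affine function of classification error. The oracle is trivial for this class. However, minimizing the empirical cost is NP-hard (Kearns et al., 1994). Competing with the best table under arbitrary laws is hard even for improper learners, assuming hardness of refuting random $K$-SAT (Daniely & Shalev-Shwartz, 2016). Under that assumption, Theorem 4.3 has no fully agnostic counterpart.

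## 5 Discussion

When a class contains a landmark-optimal region, step-level classification suffices to learn a near-optimal monitor at nearly the one-step sample size. The classifier should be trained on the outcome of the trajectory, weighted by how irreplaceable each step is as a chance to warn.

The results have limits. The term $b_u$ sums over at-risk steps, so it can grow with the horizon for a poorly specified class. Theorem 4.3 is a reduction, and exact classification is itself hard for many classes. Its constants and running time are far from practical, and we report no experiments. We do not settle whether an oracle-efficient learner can avoid the logarithms, or keep this rate when warnings interrupt the training trajectories.

# Appendix

## A Technical Details

Let $G=\pi-J_u^*\in[0,1]$ be the optimal saving over never warning. By (1), every monitor satisfies

$$\mathbb E[y\mathbf 1\{\sigma\le Y\}]=G-\operatorname{Reg}(\sigma).\tag{9}$$

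**Lemma 1 (Properties of the advantage).**

(a) $A_t^+\le\lambda_t$.

(b) $\mathbb E\sum_tA_t^+=G$. Consequently, $\mathbb E\sum_tc_tA_t=G-b_u(c)$ for every region $c$.

(c) If $Y\le T$, then for every region $B$ and every $f:\mathcal X\to[0,1]$,
$$\mathbb E[yf(X_B)]\ge\mathbb E\sum_{t\le Y}\mathbf 1\{X_t\in B\}f(X_t)A_t.$$

(d) A region $c$ is landmark optimal if and only if $b_u(c)=0$.

*Proof.* (a) Warning at step $t+1$ is allowed in (2), so $A_t\le\mathbb E_t[y\mathbf 1\{Y=t\}]\le\lambda_t$.

(b) A monitor that reaches step $t+1$ either warns, with value $0$, or continues, with infimal value $A_{t+1}$. It can choose separately at each of the countably many histories. Hence

$$A_t=\mathbb E_t\big[y\mathbf 1\{Y=t\}-A_{t+1}^-\big],\qquad J_u^*=u-\mathbb EA_1^-.\tag{10}$$

Taking expectations gives $\mathbb EA_t^+=\mathbb E[y\mathbf 1\{Y=t\}]+\mathbb EA_t^--\mathbb EA_{t+1}^-$. Since $\mathbb EA_t^-\le\mathbb P(Y\ge t)\to0$, the sum over $t$ is $\pi-u+\mathbb EA_1^-=G$. The second claim follows from (3).

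(c) Write
$$f(X_B)=\sum_{t\le Y}\mathbf 1\{X_t\in B\}f(X_t)\mathbf 1\{\text{no visit to }B\text{ after }t\}.$$
The last indicator is the silence event of a monitor allowed in (2). Multiply by $y$ and condition each term at step $t$.

(d) Among monitors silent before $s$, the only part of (1) that varies is $\mathbb E[y\mathbf 1\{Y\ge s,\sigma=\infty\}]$. Its infimum is $-\mathbb EA_s^-$. A minimizer must attain the conditional value $-A_s^-$ at almost every history. This forces $A_s\ge0$ where it warns at $s$, and $A_s\le0$ where it continues. Landmark optimality therefore implies $b_u(c)=0$.

Conversely, suppose $b_u(c)=0$, and let $\rho$ be the first visit to $c$ from step $s$ onward. Then $A_t=-A_t^-$ for $s\le t<\rho$, and $A_\rho^-=0$ when $\rho<\infty$. Multiply the first identity in (10) by $\mathbf 1\{t<\rho\}$, take expectations, and sum over $t\ge s$. The sum telescopes to $\mathbb E[y\mathbf 1\{Y\ge s,\rho=\infty\}]=-\mathbb EA_s^-$. □

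## B Theoretical Details

For the oracle algorithm we may assume $\eta K_0\le1$. Otherwise $\varepsilon_n>1/8$, and always warning satisfies the stated bounds. The parameter choices then give

$$\kappa\ge3,\qquad \tfrac1n\le\eta\le\tfrac1{24},\qquad \tfrac1{K_m}<2\eta,\qquad m+2\le\log_2n,\qquad e^{-\kappa/4}\le\eta,\qquad T2^{-\kappa}\le\eta.\tag{11}$$

Put $S=\sum_{j=0}^m1/K_j\le1/(4\kappa)$. Bold $\mathbf E$ and $\mathbf P$ refer to the algorithm's draws, with the sample held fixed. In the analysis of this algorithm, $\mathbb E$ refers to a fresh trajectory.

### B.1 Proofs for theoretical results

**Proof of Theorem 4.1.** By (4), $\sum_t\omega_tp_t=M_1$. This is the probability that the monitor defined by $p$ warns on the given trajectory. Hence (9) gives

$$\mathbb E\Big[y\sum_t\omega_tp_t\Big]=G-\operatorname{Reg}(p).$$

Now fix a step with $p_t>0$. Consider the monitor that draws a uniform $\xi\in(0,1)$ and warns at the first $s>t$ with $p_s\ge\xi p_t$. Given the trajectory, it stays silent with probability $(1-M_{t+1}/p_t)^+=\omega_t$. By (2), $\mathbb E_t[y\omega_t]\ge A_t$.

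By hypothesis, $p\ge\gamma c$ for some $\gamma>0$. Thus $\sum_t\omega_tc_t\le1/\gamma$, and we may exchange sum and expectation. Lemma 1(b) yields

$$\mathbb E\Big[y\sum_t\omega_tc_t\Big]\ge\mathbb E\sum_tc_tA_t=G-b_u(c).$$

Subtracting the two displays proves the theorem. □

**Proof of Theorem 4.2.** Write $y_i$, $\Omega_i$ and $M^{(i)}$ for the values of $y$, $\Omega_{p^{(i)}}$ and $M_1$ on trajectory $i$. The $w_i$-mean of $\Omega_i$ is $M^{(i)}$. Since $|y_i|\le1$ and $\beta\le1/2$, Lemma 2 gives

$$\sum_cw_i(c)e^{\beta y_i\Omega_i(c)}\le1+\beta y_iM^{(i)}+\sum_{k\ge2}\beta^k\le\exp\{\beta y_iM^{(i)}+2\beta^2\}.$$

For any $c\in\mathcal C$, unrolling (5) and using $w_{n+1}(c)\le1$ gives

$$\sum_{i=1}^ny_i\big(\Omega_i(c)-M^{(i)}\big)\le\frac{\log|\mathcal C|}{\beta}+2\beta n=\sqrt{8n\log|\mathcal C|}.$$

We have $p^{(i)}\ge w_i(c)\,c$ and hence $\Omega_i(c)\le1/w_i(c)$. By induction, the weights at each round have a deterministic positive lower bound, so all terms are integrable. Trajectory $i$ is independent of $p^{(i)}$. Apply Theorem 4.1 conditionally on the earlier trajectories, sum over $i$, and take the infimum over $c$. □

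**Proof of Theorem 4.3.** Fix a sample on which Lemma 3 holds, a region $c\in\mathcal C$, and a mixture $p$. That lemma is uniform over the draws in (6), so $p$ may depend on the sample.

*Step 1: the test is large at $c$.* By (15) and Lemma 1(c),

$$\widehat{\mathbb E}\big[(y+2\eta K_j)(f_jc)(X_{B_j})\big]\ge\mathbb E\sum_t\mathbf 1\{X_t\in B_j\}f_j(X_t)\,c_tA_t-6\eta.$$

By (14), $\eta K_m\le1$ and Lemma 1(a),

$$3\,\widehat{\mathbb E}\big[\Delta(f_mc)(X_Y)\big]\ge\mathbb E\sum_tf_m(X_t)\,c_t\lambda_t-6\eta\ge\mathbb E\sum_tf_m(X_t)\,c_tA_t^+-6\eta.$$

Add these bounds and average over the draws. Since $B_j$ and $f_j$ are independent, we obtain, in the notation of Lemma 4,

$$\mathbf E\Lambda(c)\ge\mathbb E\sum_tc_t\big[(q+\bar f_m)(X_t)A_t^+-q(X_t)A_t^-\big]-6(m+2)\eta.$$

Lemma 4(a,b) and Lemma 1(b), together with $SG\le1$ and $S\le6/\kappa$, now give

$$\mathbf E\Lambda(c)\ge SG-\frac6\kappa\,b_u(c)-(6m+14)\eta.\tag{12}$$

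*Step 2: the test is small at $p$.* First average over the draws $h'_l$, using $p\bar f_j=\{1-(1-p)^{K_j}\}/K_j$. Level $j$ of $\Lambda(p)$ contributes at most

$$\frac{\widehat{\mathbb E}[y\mathbf 1\{B_j\text{ is visited}\}]}{K_j}+2\eta+\widehat{\mathbb E}\sum_t\mathbf 1\{X_t\in B_j\}(1-p_t)^{K_j}.$$

By (15) and (9), the first term is at most $\{G-\operatorname{Reg}(B_j)\}/K_j+8\eta$. By Lemma 4(c), the last term has mean at most $T2^{-\kappa}\le\eta$. The final term of (7) has mean at most $3/K_m\le6\eta$. Dropping the nonnegative regrets of $B_1,\dots,B_m$ gives

$$\mathbf E\Lambda(p)\le SG-\frac{\mathbf E\operatorname{Reg}(B_0)}{K_0}+(11m+17)\eta.\tag{13}$$

*Step 3: optimization.* The unknown term $SG$ cancels between (12) and (13). Since $K_0=8\kappa$,

$$\mathbf E\operatorname{Reg}(B_0)\le48\,b_u(c)+8\kappa\big\{\mathbf E[\Lambda(c)-\Lambda(p)]+17(m+2)\eta\big\}.$$

Apply this conditionally at each round of a run and average over the rounds. By Lemma 5, the expected average regret of the stored regions is at most

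$$48\,b_u(c)+8\kappa\cdot23(m+2)\eta\le48\,b_u(c)+184\,\varepsilon_n.$$

Take the infimum over $c$. By Markov's inequality, each run stores a region of regret at most $96b_u+368\varepsilon_n$ with probability at least $1/2$. The probability that no run does so is at most $\delta/(2n)$.

*Step 4: selection.* By (15), the quantity $\mathbb E[y\mathbf 1\{B_0\text{ is visited}\}]$ is estimated within $8\eta K_0=64\kappa\eta$ for every possible $B_0$. By (1), empirical selection therefore adds at most $128\kappa\eta\le128\varepsilon_n$ to the regret. The total failure probability is at most $\delta$.

Finally, $Q\le n^2T$, and Lemma 5 bounds the number of oracle calls in a run by $Q(Q+1)+1$. Each mixture is supported on these oracle outputs, and each test uses at most $2/\eta\le2n$ draws. The remaining work is therefore polynomial. □

**Proof of Proposition 4.4.** This is the standard Assouad argument. Let $X_1$ be uniform on a shattered set $\{x_1,\dots,x_d\}$. Set $\mathbb P(\Delta=1\mid x_i)=1/2+s_i\gamma$, where the $s_i$ are independent uniform signs and $\gamma=\frac18\min\{1,\sqrt{d/n}\}$. Shattering gives $b_u=0$.

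Changing one sign changes the sample law by Kullback–Leibler divergence at most $32n\gamma^2/d\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over the signs, any learner therefore takes the wrong action at $x_i$ with probability at least $1/4$. Each wrong action costs $\gamma/d$, so the average regret is at least $\gamma/4$. □

**Proof of Corollary 1.** The event of Lemma 3 does not depend on $u$. By Step 3 and a union bound, with probability at least $1-\delta$ that event holds and the pool contains a region of regret at most $96\bar b+368\varepsilon_n$ at every grid price.

Extend $J_u=uW+R$ to all $u\ge0$. The region $\mathcal X$ is optimal at $u=0$, and $\varnothing$ is optimal for $u\ge1$. Each cost is nondecreasing and $1$-Lipschitz in $u$. Rounding $u$ upward to the grid shows that

$$\min_{B\text{ in the pool}}J_u(B)\le J_u^*+\gamma\quad\text{for all }u\ge0,\qquad\gamma=96\bar b+369\varepsilon_n.$$

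For any monitor $\sigma_0$, linear programming duality over mixtures of the pool gives

$$\min\{R:W\le W(\sigma_0)\}=\sup_{u\ge0}\Big\{\min_BJ_u(B)-uW(\sigma_0)\Big\}\le R(\sigma_0)+\gamma.$$

The program on the left is feasible because the pool contains $\varnothing$.

By (14) with $j=0$, the probabilities of $\{\Delta=e\}$ and $\{\Delta=e,\ B_0\text{ is visited}\}$ are estimated within $64\kappa\eta$. Hence $\widehat W$ and $\widehat R$ are accurate within $\tau=128\kappa\eta$ for every mixture. In particular, (8) ensures $R(\widehat\sigma_\alpha)\le\alpha$.

If $\alpha<\gamma+2\tau$, the claimed burden bound exceeds $1$. Otherwise put $\alpha'=\alpha-\gamma-2\tau$. For every $\sigma_0$ with $R(\sigma_0)\le\alpha'$, the mixture supplied by duality is feasible in (8). Thus $W(\widehat\sigma_\alpha)\le W^*(\alpha')+2\tau$.

Mixing with the monitor that always warns shows that $W^*(\alpha')\le W^*(\alpha)+(\alpha-\alpha')/\alpha$. The result follows from $\gamma+4\tau\le96\bar b+900\varepsilon_n$. □

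**Proof of Corollary 2.** Transform each training episode independently. With probability $|r_t|$, truncate it at step $t$ and set $\Delta=\mathbf 1\{r_t>0\}$. With the remaining probability, truncate it at step $1$ and draw $\Delta$ by a fair coin. Under the transformed law, (1) gives, for every monitor,

$$J_{1/2}(\sigma)=\frac12+\frac12\,\mathbb E\sum_{t\le Y,\;t<\sigma}r_t,$$

where the expectation on the right is under the original law. The transformation thus preserves landmark optimality and halves every regret. Lemma 1(d) gives $b_{1/2}=0$, and the two theorems apply. □

### B.2 Technical Lemmas and Proofs

**Lemma 2 (Moments of the record weights).** Let $w$ be a distribution on finitely many regions, with mean $p$. On every trajectory and for every integer $k\ge1$,
$$\sum_cw(c)\,\Omega_p(c)^k\le k!\,M_1.$$

*Proof.* Expand the power and keep only the indicator with the latest index:

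$$\sum_cw(c)\,\Omega_p(c)^k\le k!\sum_{t_1\le\dots\le t_k}\omega_{t_1}\cdots\omega_{t_k}\,p_{t_k}.$$

By (4), $\sum_{s\ge t}\omega_sp_s=M_t$. Also $\omega_tM_t=\omega_tp_t$, because $\omega_t>0$ implies $M_t=p_t$. Summing out $t_k$ therefore leaves a sum of the same form with $k-1$ indices. Repeating this leaves $M_1$. □

**Lemma 3 (Uniform relative deviations).** For $0\le j\le m$, let $\Phi_j$ consist of the functions

$$(f_jc)(X_B)\qquad\text{and}\qquad K_j^{-1}\mathbf 1\{B\text{ is visited}\},$$

where $B\in\{B_j,\mathcal X\}$, and $c$ and the classifiers in (6) range over $\mathcal C$. With probability at least $1-\delta/2$, for all $j$, all $\phi\in\Phi_j$, and $\psi=\mathbf 1\{\Delta=e\}\phi$ with $e\in\{0,1\}$,

$$|\mathbb E\psi-\widehat{\mathbb E}\psi|\le2\eta K_j\,\widehat{\mathbb E}\psi+6\eta.\tag{14}$$

On the same event, for every $u\in(0,1)$,

$$|\mathbb E[y\phi]-\widehat{\mathbb E}[y\phi]|\le2\eta K_j\,\widehat{\mathbb E}\phi+6\eta.\tag{15}$$

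*Proof.* We use the usual ghost-sample argument. Fix $j$ and put $\theta=\eta K_j\le1$. Each $\psi$ takes values in $[0,1]$ and is specified by one of eight forms and at most $2K_j+1$ classifiers. Any $2n$ trajectories contain at most $2nT$ observations. By Sauer's lemma, the functions $\psi$ have at most $\Pi=8(2nT+1)^{d(2K_j+1)}$ restrictions to them.

For either fixed sign, consider

$$Z=\exp\Big(n\sup_\psi\Big[\pm\theta(\mathbb E\psi-\widehat{\mathbb E}\psi)-\frac{\theta^2}2(\mathbb E\psi+\widehat{\mathbb E}\psi)\Big]\Big).$$

By Jensen's inequality, replacing $\mathbb E\psi$ by its average over an independent sample of size $n$ can only increase the mean of $Z$. Now swap each original trajectory with its independent counterpart by a fair coin. For a fixed restriction, a pair with values $a,a'\in[0,1]$ contributes the factor

$$\cosh\{\theta(a-a')\}\,e^{-\theta^2(a+a')/2}\le1.$$

Summing over restrictions shows that $Z$ has mean at most $\Pi$.

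Apply Markov's inequality at level $\delta/(4n)$ to both signs and to the at most $n$ values of $j$. Since $\log(4n\Pi/\delta)\le3K_jn\eta^2$, we obtain

$$|\mathbb E\psi-\widehat{\mathbb E}\psi|\le\frac\theta2(\mathbb E\psi+\widehat{\mathbb E}\psi)+3\eta\le\theta\,\widehat{\mathbb E}\psi+\frac12|\mathbb E\psi-\widehat{\mathbb E}\psi|+3\eta.$$

This proves (14). Inequality (15) follows from $y=(1-u)\mathbf 1\{\Delta=1\}-u\mathbf 1\{\Delta=0\}$. □

**Lemma 4 (The random level sets).** Let $\bar f_j(x)=\mathbf Ef_j(x)$ and $q(x)=\sum_{j=0}^m\mathbf P(x\in B_j)\bar f_j(x)$. For every $x\in\mathcal X$:

(a) $q(x)+\bar f_m(x)\ge(1-2\eta)S$.

(b) $q(x)\le6/\kappa$.

(c) $\mathbf P(x\in B_j)(1-p(x))^{K_j}\le2^{-\kappa}$ for every $j$.

*Proof.* Write $p=p(x)$. The mean $\bar f_j=K_j^{-1}\sum_{i<K_j}(1-p)^i$ is nonincreasing in $p$ and satisfies $p\bar f_j=\{1-(1-p)^{K_j}\}/K_j$.

(a) Suppose $K_jp\ge2\kappa$. Chernoff's bound and (11) give $\mathbf P(x\notin B_j)\le e^{-\kappa/4}\le\eta$. Also $(1-p)^{K_j}\le e^{-2\kappa}\le\eta$. Level $j$ then contributes at least $(1-2\eta)/(K_jp)$ to $q(x)$. There are three cases.

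- If $K_0p\ge2\kappa$, this applies at every level. Sum over $j$ and use $p\le1$.
- If $K_0p<2\kappa\le K_mp$, some level has $2\kappa\le K_jp<4\kappa$. It alone contributes at least $(1-2\eta)/(4\kappa)\ge(1-2\eta)S$.
- If $K_mp<2\kappa$, compare with the value at $2\kappa/K_m$. Monotonicity gives $\bar f_m\ge(1-\eta)/(2\kappa)\ge(1-2\eta)S$.

(b) If $p=0$, then $q(x)=0$. Otherwise let $a_j=K_jp/\kappa$, so that $\bar f_j\le1/(\kappa a_j)$. The second factorial moment of the binomial distribution gives

$$\mathbf P(x\in B_j)\le\frac{(K_jp)^2}{\kappa(\kappa-1)}\le2a_j^2.$$

Since $a_j$ doubles at each level,

$$\kappa\,q(x)\le\sum_{a_j<1}2a_j+\sum_{a_j\ge1}\frac1{a_j}\le4+2.$$

(c) Consider $2K_j$ independent Bernoulli$(p)$ variables. The left side is the probability that at least $\kappa$ of them equal one and that all the ones lie in the first half. Given that there are $k\ge\kappa$ ones, this has probability $\binom{K_j}{k}/\binom{2K_j}{k}\le2^{-k}$. □

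**Lemma 5 (Optimization).** Let $p^k$ be the mixture at the start of round $k$ of a run, and let $\Lambda_k$ be its test. For every realization of the draws and every $c\in\mathcal C$,

$$\frac1Q\sum_{k=1}^Q\big[\Lambda_k(c)-\Lambda_k(p^k)\big]\le6(m+2)\eta.$$

Each round makes at most $Q+1$ oracle calls.

*Proof.* The coefficients of (7) have absolute sum at most $3m+6$. Thus $\ell_k=\Lambda_k/(3m+6)$ has Euclidean norm at most $1$, and step 3 begins with $\|z-p\|^2\le\eta^2$. Any two points of $[0,1]^N$ have squared distance at most $N$. Each update in step 3 therefore decreases $\|z-p\|^2$ by at least $2\eta^4/N-\eta^4/N$. There are at most $N/\eta^2\le Q$ updates.

When step 3 ends, $\langle z-p^{k+1},c-p^{k+1}\rangle\le\eta^2$ for all $c\in\mathcal C$. Hence

$$\|p^{k+1}-c\|^2\le\|z-c\|^2+2\eta^2\le\|p^k-c\|^2-2\eta\langle\ell_k,c-p^k\rangle+3\eta^2.$$

Summing over $k$ gives

$$\frac1Q\sum_{k=1}^Q\langle\ell_k,c-p^k\rangle\le\frac N{2\eta Q}+\frac{3\eta}2\le2\eta.$$

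Multiplying by $3m+6$ completes the proof. □
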